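\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widehat\theta}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textbf{\large Sharp Bounds on Maximum and Expected Sample Sizes\\ in Adaptive Design of Multi-Armed Trials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{\small Abstract:} {\small With fixed treatment allocation, three-stage likelihood ratio tests asymptotically attain Hoeffding's bound on the expected sample size and never exceed the size of the fixed sample test. We show that minimal expected and minimal maximum sample sizes can be incompatible once the allocation is part of the design. For arms from one-parameter exponential families we find the exact worst-case trade-off, to first order as the common error probability tends to 0. If the maximum sample size may exceed its least possible value by a fraction $\gamma\in(0,1]$, the expected sample size can be kept within a factor $1/\gamma$ of the information bound at every parameter value. For normal arms with known variances the factor is $[1+\log\{(1+\gamma)/(2\gamma)\}]^2$. Neither factor can be reduced in a bound that covers all hypotheses and all numbers of arms. For testing the largest of $K$ normal means with common known variance, we also find the least maximum sample size of an efficient test, and of an efficient three-stage test, for every $K\ge2$.}

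\bigskip

\noindent{\small\textbf{Keywords.} Adaptive allocation; Hoeffding's information bound; Kullback-Leibler information; Maximum sample size; Multistage test; Trial extension}

\noindent{\small\textbf{Subject Classifications.} 62L05; 62L10; 62F03}

\section{\large INTRODUCTION}\label{sec:intro}

\noindent A sequential trial has two sample sizes that matter to its sponsor. The expected sample size measures its average cost, and the maximum sample size determines the resources that must be committed before it starts. When the allocation of patients to treatments is fixed, there is asymptotically no need to choose between them. Building on \citet{Lorden83} and \citet{Lai04}, \citet{BL08a,BL08b} constructed three-stage generalized likelihood ratio (GLR) tests in multiparameter exponential families whose maximum sample size $M$ is that of the fixed sample size (FSS) test. Theorem~4.1 of \citet{BL08b} states that their expected sample size attains the lower bound of \citet{Hoeffding60} at every parameter value, apart from the floor imposed by the first stage. See \citet{Xing22} for later work on tests with three or four stages and \citet{Tart25} for a review.

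\citet{BL08b} apply their tests to multi-armed trials with prescribed allocation proportions. They also consider a mid-course extension of $M$, prompted as in \citet{Cui99} by a wish to detect a smaller effect. We ask how far their optimality theorem can be improved when the allocation is chosen from the data. Both sample sizes can then be reduced, but in general they cannot be minimized together. Efficiency itself requires an extension of the maximum sample size, with no change in the hypotheses or the power, and we determine how large that extension must be.

Suppose there are $K$ arms. Observations from arm $k$ are independent and come from a regular one-parameter exponential family, indexed by its mean $\theta_k$, with Kullback-Leibler information number $I_k(\theta_k,\lambda_k)$. Let $\Theta$ be the product of the $K$ open intervals of means, and let the hypotheses be $H_j:\theta\in\Theta_j$ for nonempty sets $\Theta_0,\Theta_1\subset\Theta$. A test chooses arms sequentially, possibly with randomization, and rejects exactly one hypothesis after $N$ observations. We require
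\begin{equation}\label{eq:err}
\sup_{\theta\in\Theta_j}P_\theta\{\text{Reject }H_j\}\le\alpha=e^{-L},\qquad j=0,1.
\end{equation}
A \emph{design} is a family of such tests, one for each large $L$. All limits are as $L\to\infty$ with the testing problem fixed, unless we say otherwise. The counterpart of Hoeffding's bound is $L/D(\theta)$, where
\begin{equation}\label{eq:D}
D=D_0\vee D_1,\qquad D_j(\theta)=\max_w\inf_{\lambda\in\Theta_j}\sum_{k=1}^Kw_kI_k(\theta_k,\lambda_k),
\end{equation}
and $w$ ranges over probability vectors. Bounds of this form go back to \citet{Chernoff59}; see also \citet{GK16}. For arms from a common sub-Gaussian exponential family, \citet{DK19} prove that every design has $\liminf E_\theta(N)/L\ge1/D(\theta)$. They attain this bound by a procedure that places no limit on $N$.

Let $M^*(L)$ be the least $M$ for which some test satisfies (\ref{eq:err}) and always has $N\le M$. We assume throughout that
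\begin{equation}\label{eq:A}
0<A<\infty,\qquad\text{where }A=\limsup M^*(L)/L.
\end{equation}
The \emph{cap} of a design with maximum sample size $M$ is $\limsup M/L$. Its \emph{inefficiency} is
\[
\sup_{\theta\in\Theta}\ \limsup_{L\to\infty}D(\theta)E_\theta(N)/L,
\]
and it is \emph{efficient} if this is at most 1. Let $\rho(\gamma)$ be the infimum of the inefficiency over designs with cap at most $(1+\gamma)A$. Our main result is that, for $0<\gamma\le1$,
\begin{align}
\sup\rho(\gamma)&=1/\gamma&&\text{for exponential families},\label{eq:main1}\\
\sup\rho(\gamma)&=R(\gamma):=\Big(1+\log\frac{1+\gamma}{2\gamma}\Big)^2&&\text{for normal arms with known variances}.\label{eq:main2}
\end{align}
The suprema are over all $K$, all arms of the stated kind and all hypotheses satisfying (\ref{eq:A}). In particular, twice the least maximum sample size always permits efficiency, and no smaller multiple does so for all problems. The upper bound in (\ref{eq:main1}) comes from a simple restart. The upper bound in (\ref{eq:main2}) uses the variation between successive blocks of data to shorten the restarted trial. Tests that end only when a GLR statistic reaches $(1-o(1))L$ cannot attain it: their worst-case inefficiency is at least $1/\gamma$ even for normal arms.

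The closest earlier work is in the literature on bandit identification, where the two sample sizes appear in the ``fixed confidence'' and ``fixed budget'' formulations. \citet{KTH22} characterize the minimax error exponent for selecting the best arm with a fixed budget as the limit of a sequence of games. We borrow from them the use of sums of blockwise information numbers, and of changes of measure whose means vary over time. \citet{Degenne23} and \citet{Gold26} show, for several identification problems, that no fixed budget procedure has the best error exponent at every parameter value. \citet{Bala26} convert fixed confidence procedures into fixed budget ones with a logarithmic loss. \citet{Jin23} attain the information bound for best arm identification with few batches. These results do not determine the expected sample size of a test whose maximum sample size is also constrained, and we know of no earlier bound of the form (\ref{eq:main1}) or (\ref{eq:main2}).

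Section~\ref{sec:design} describes the designs for general hypotheses. Section~\ref{sec:app} gives explicit designs for screening $K$ treatments, where the conflict already appears at $K=2$. The theorems and their proofs are in Section~\ref{sec:theory}, and Section~\ref{sec:disc} contains some concluding remarks.

\section{\large ADAPTIVE DESIGNS WITH BOUNDED SAMPLE SIZE}\label{sec:design}

\subsection{Block Likelihood Ratio Statistics}\label{sec:block}

Put $L'=L+L^{1/2}$, $b=\lceil L^{2/3}\rceil$ and $\eta=L^{-1/24}$. Our designs start with a pilot of $b$ observations per arm, whose sample means form the vector $\wt$. Later observations from arm $k$ are taken in blocks of size $b$. Let $y_k(s)$ be the mean of the $i$th block for $(i-1)b/L'\le s<ib/L'$.

We describe a design as \emph{reading} the step functions $y_k$ in continuous time. Reading $y_k$ up to time $n_k$ takes at most $n_kL'+b$ observations. The reading times will always be bounded by a constant, so the pilot and the reading together use $L\sum_kn_k+o(L)$ observations. Define
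\begin{equation}\label{eq:J}
J(\lambda)=\sum_{k=1}^K\int_0^{n_k}I_k(y_k(s),\lambda_k)\,ds,\qquad J_j=\inf_{\lambda\in\Theta_j}J(\lambda).
\end{equation}
At the endpoints of the interval of means, $I_k(\cdot,\lambda_k)$ is defined as the Cram\'er transform. Thus $L'J_j$ is a GLR statistic for $H_j$ against a model that gives each block its own mean. It is nondecreasing and right-continuous as reading proceeds. Unless stated otherwise, a design stops and rejects $H_j$ as soon as $J_j\ge1$, with ties broken arbitrarily.

A design may also switch to the \emph{reserve test with credit} $h\in[0,1]$. This is a test on fresh observations that has error probabilities at most $e^{-\ell}$ and maximum sample size $M^*(\ell)$, where $\ell=\lceil(1-h)L'\rceil$. For every $\eps>0$, (\ref{eq:A}) gives a constant $C_\eps$ with $M^*(\ell)\le(A+\eps)\ell+C_\eps$ for all $\ell$. Hence the reserve test uses at most $(1-h)AL+o(L)$ observations, uniformly in $h$.

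\subsection{A Design for Exponential Families}\label{sec:gen}

Fix $0<\gamma\le1$ and let $r=\gamma^{-1/2}$. If $\wt\notin\Theta$ or $\{AD(\wt)\}^{1/2}\le r+2\eta$, use the reserve test with credit 0. Otherwise choose $j$ and $w$ attaining $D(\wt)$ in (\ref{eq:D}), and read the arms along
\begin{equation}\label{eq:ray}
n_k=Aw_kt,\qquad t\ge0.
\end{equation}
If the trial has not stopped by $t=\gamma$, switch to the reserve test with credit 0.

\subsection{Mid-course Credit for Normal Arms}\label{sec:normal}

Suppose that the arms are normal with known variances $\sigma_k^2$. Begin as in Section~\ref{sec:gen}, but with $r=R(\gamma)^{1/2}$. Along (\ref{eq:ray}) write $x(t)=(y_k(Aw_kt))_{k\le K}$, and use the seminorm $\|z\|^2=A\sum_kw_kz_k^2/(2\sigma_k^2)$. Let
\begin{equation}\label{eq:mV}
m(t)=\frac1t\int_0^tx(s)\,ds,\quad V(t)=\int_0^t\|x(s)-m(t)\|^2ds,\quad d(t)=\inf_{\lambda\in\Theta_j}\|m(t)-\lambda\|.
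\end{equation}
Then $J(\lambda)=V(t)+t\|m(t)-\lambda\|^2$ and $J_j=V(t)+td(t)^2$. Replace the switching rule by the following one. If $d(\gamma)<r+\eta$, switch at $t=\gamma$. Otherwise switch at the first $t\ge\gamma$ for which
\begin{equation}\label{eq:switch}
V(t)\ge t-\gamma(1-\eta).
\end{equation}
In both cases the reserve test is given credit $V(t)$.

The credit is permissible because a large value of $V(t)$ is unlikely under every $\theta$. It is useful because an apparent treatment effect cannot fade without producing variation between blocks. If the effect fades slowly, $H_j$ is still rejected. If it fades quickly, the credit pays for the observations taken after time $\gamma$.

\section{\large APPLICATION TO SCREENING TRIALS}\label{sec:app}

\subsection{Testing the Largest of Several Means}

In the \emph{screening problem} the arms belong to a common family, and we test
\begin{equation}\label{eq:screen}
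H_0:\max_k\theta_k\le u_0\qquad\text{versus}\qquad H_1:\max_k\theta_k\ge u_1,
\end{equation}
where $u_0<u_1$ and $K\ge2$. This is a go/no-go decision on a group of candidate treatments. The version with no indifference zone was studied by \citet{KKG18}. They observed that rejecting $H_0$ calls for sampling the best arm alone, whereas rejecting $H_1$ calls for sampling every arm.

In the \emph{normal screening problem} we take variance $1/2$, $u_0=0$ and $u_1=1$, so that $I(x,\lambda)=(x-\lambda)^2$. For a common variance $\sigma^2$ and $u_1-u_0=\delta$, the same arguments apply with sample sizes multiplied by $2\sigma^2/\delta^2$. From (\ref{eq:D}),
\[
D_0(\theta)=\max_k(\theta_k^+)^2,\qquad D_1(\theta)=\Big\{\sum_k(1-\theta_k)^{-2}\Big\}^{-1}\quad\text{if }\max_k\theta_k<1,
\]
and $D_1(\theta)=0$ otherwise. For this problem we write
\[
a=\sqrt K,\qquad A=(a+1)^2,\qquad \theta_*=A^{-1/2},\qquad\gamma_K=\frac{K-1}{A-1}=\frac{K-1}{K+2\sqrt K}.
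\]
Theorem~4.2 shows that this $A$ agrees with (\ref{eq:A}). Note that $(1-\theta_*)^2/K=\theta_*^2$.

Let $m_k$ be the average of $y_k$ over $[0,n_k]$, and put
\[
V_k=\int_0^{n_k}(y_k(s)-m_k)^2ds,\qquad f_k=n_k(m_k^+)^2,\qquad g_k=n_k\{(1-m_k)^+\}^2.
\]
These are continuous in $n_k$ and vanish at $n_k=0$. We have
\[
J_0=\sum_k(V_k+f_k),\qquad J_1=\sum_kV_k+\min_kg_k.
\]
Since $\sqrt{n_k}\le\sqrt{g_k}+\sqrt{f_k}$, Minkowski's inequality shows that for any set $S$ of arms,
\begin{equation}\label{eq:mink}
\sum_{k\in S}n_k\le\big(\sqrt{|S|c}+\sqrt f\big)^2\qquad\text{if }\max_{k\in S}g_k\le c\text{ and }\sum_{k\in S}f_k\le f.
\end{equation}
To \emph{raise} arms to level $c$ is to read them in turn, each until $g_k\ge c$. To raise them \emph{afresh} is to do this with $n_k,f_k,g_k$ computed only from the part of $y_k$ not previously read. Each part contributes at least its own $f_k$ to $J(\lambda)$ when $\lambda_k\le0$, and at least its own $g_k$ when $\lambda_k\ge1$. The contributions of disjoint parts add.

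\subsection{Three Explicit Designs}\label{sec:three}

After the pilot, label the arms so that $\wt_1$ is largest. The first two designs have a common opening, which depends on a parameter $v\ge\theta_*$. If $\wt_1\le(v+\eta)\vee D_1(\wt)^{1/2}$, raise all arms to level 1. Otherwise read arm 1 until the first time $t_0$ at which $m_1\le v$, with $t_0=0$ if $y_1(0)\le v$. If $g_1\le1$ at that time, raise all arms to level 1. If $g_1>1$, continue as follows.

\begin{itemize}
\item EFF, which has $v=\theta_*$: Raise arms $2,\dots,K$ to level 1.
\item MIN, which has $v=(5/2+\log a)/a$: Let $B=1\wedge(t_0/a)$. Raise arms $2,\dots,K$ to level $1-B$, and let $f$ be the resulting value of $\sum_{k\ge2}f_k$.
\begin{itemize}
\item[(i)] If $1-f\ge4B$, raise these arms afresh to level $B$.
\item[(ii)] If $1-f<4B$, resume reading arm 1 until $a^2V_1\ge n_1$. Then raise arms $2,\dots,K$ afresh to level $B-V_1$.
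\end{itemize}
\end{itemize}

The third design, EFF3, has three stages, of which the pilot is the first. It examines $J_0$ and $J_1$ only at the end of a stage. If $\wt_1>D_1(\wt)^{1/2}$, the second stage reads arm 1 alone, up to $n_1=(1+\eta)/\wt_1^2$. Otherwise it reads every arm up to $n_k=(1+\eta)/(1-\wt_k)^2$. The third stage, if needed, increases each $n_k$ to $n_k\vee4$.

\subsection{Numerical Comparisons}

Table~1 evaluates the limits obtained in Section~\ref{sec:theory}. The upper panel gives the least cap of each of four classes of designs. The four formulas agree at $K=1$, the case of fixed allocation, and are distinct for $K\ge2$. An efficient design fits within the FSS budget, but an efficient three-stage design does not. The lower panel shows that the mid-course credit matters most when only a small extension is allowed.

\begin{table}[ht]
\noindent\textbf{Table 1.} Least caps in the normal screening problem, and worst-case inefficiencies
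\begin{center}
\begin{tabular}{llrrrrr}\hline
&$K$&1&2&4&9&25\\\hline
All designs&$A$&4&5.83&9&16&36\\
Efficient&$(1+\gamma_K)A$&4&7.04&12.38&24.53&60.69\\
Fixed sample size&$4K$&4&8&16&36&100\\
Efficient, three stages&$A+4(K-1)$&4&9.83&21&48&132\\\hline
&$\gamma$&1&.5&.25&.1&.01\\\hline
Exponential families&$1/\gamma$&1&2&4&10&100\\
Normal arms&$R(\gamma)$&1&1.98&3.67&7.32&24.23\\\hline
\end{tabular}
\end{center}
\end{table}

\section{\large ASYMPTOTIC THEORY AND LOWER BOUNDS}\label{sec:theory}

\subsection{Upper Bounds for General Hypotheses}

We first verify the error probabilities of all the designs above.

\medskip
\noindent\textbf{Lemma 4.1.} \emph{Suppose that all reading times are at most a constant $C$. Suppose also that the trial ends either by rejecting a hypothesis $H_j$ with $J_j\ge1$, or by using the reserve test with a credit $h\le\inf_{\lambda\in\Theta}J(\lambda)$. Then (\ref{eq:err}) holds for all large $L$.}

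\medskip
\noindent\textit{Proof.} Fix $\lambda\in\Theta_j$, and let $W$ be the value of $J(\lambda)$ when every $n_k$ equals $C$. Direct rejection of $H_j$ requires $W\ge1$, and any credit is at most $W$. Given the pilot and all the blocks, the conditional probability of rejecting $H_j$ is therefore at most
\[
\exp\{-L'(1-W)^+\}\le\exp\{-\kappa L'(1-W)\},\qquad\kappa=1-1/L.
\]
Now $L'W$ is at most a sum of $\nu=O(L^{1/3})$ independent variables $bI_k(Y,\lambda_k)$, where $Y$ is a block mean. Chernoff's bound gives $P_\lambda\{bI_k(Y,\lambda_k)\ge z\}\le2e^{-z}$, so that $E_\lambda\exp\{\kappa bI_k(Y,\lambda_k)\}\le2/(1-\kappa)=2L$. The error probability is thus at most
\[
e^{-\kappa L'}(2L)^\nu=\exp\{-L-L^{1/2}+O(L^{1/3}\log L)\},
\]
uniformly in $\lambda$.\qed

\medskip
The next inequality limits how fast a running mean can approach a hypothesis while the variation stays small. It is the source of the logarithm in $R(\gamma)$.

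\medskip
\noindent\textbf{Lemma 4.2.} \emph{Let $x$ be a step function, let $\|\cdot\|$ be a seminorm given by a quadratic form, and define $m,V,d$ by (\ref{eq:mV}). If $0<t_0\le T$ and $V(t)\le t-\beta$ on $[t_0,T]$, then}
\[
V(T)+Td(T)^2\ge T\{2d(t_0)-2\log(T/t_0)-1+\beta/t_0\}-\beta.
\]

\noindent\textit{Proof.} Except at the jumps of $x$, we have $m'=(x-m)/t$ and $V'=\|x-m\|^2$. Hence $2\|m'\|\le(1+V')/t$. Integration by parts yields
\begin{align*}
2\{d(t_0)-d(T)\}&\le\log\frac T{t_0}+\frac{V(T)}T+\int_{t_0}^T\frac{V(t)}{t^2}\,dt\\
&\le2\log\frac T{t_0}+\frac{V(T)}T-\frac\beta{t_0}+\frac\beta T.
\end{align*}
Multiply by $T$ and use $d(T)^2\ge2d(T)-1$.\qed

\medskip
\noindent\textbf{Theorem 4.1.} \emph{Assume (\ref{eq:A}) and let $0<\gamma\le1$. The design of Section~\ref{sec:gen} has cap at most $(1+\gamma)A$ and inefficiency at most $1/\gamma$. For normal arms with known variances, the design of Section~\ref{sec:normal} has cap at most $(1+\gamma)A$ and inefficiency at most $R(\gamma)$.}

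\medskip
\noindent\textit{Proof.} A switch at time $t$ with credit $h$ gives $N\le(t+1-h)AL+o(L)$. In both designs $t-h\le\gamma$ at a switch. The first design never reads beyond $t=\gamma$. Suppose that the second has not switched by $T=(1+\gamma)/2$. Then $d(\gamma)\ge r+\eta$, and Lemma~4.2 applies with $t_0=\gamma$ and $\beta=\gamma(1-\eta)$. Since $\log(T/\gamma)=r-1$, at time $T$ it gives
\[
J_j\ge T(2+\eta)-\gamma(1-\eta)>1.
\]
So the second design never reads beyond $T\le1$. This proves both bounds on the cap, and Lemma~4.1 gives (\ref{eq:err}).

Fix $\theta$, and let $C$ bound the reading times. Let $G$ be the event that the pilot means, and the means of all blocks up to time $C$, are within $\eta^2$ of their expectations. By Chebyshev's inequality, $P_\theta(G^c)=O(L^{1/3}/(b\eta^4))\to0$. Since $N=O(L)$, it suffices to bound $N$ on $G$.

If $\phi_k$ maps the mean of arm $k$ to its natural parameter, then
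\[
I_k(y,\lambda)-I_k(\theta_k,\lambda)=I_k(y,\theta_k)+\{\phi_k(\theta_k)-\phi_k(\lambda)\}(y-\theta_k).
\]
As a function of $\phi_k(\lambda)$, $I_k(\theta_k,\lambda)$ is strictly convex with minimum 0 at $\phi_k(\theta_k)$. Hence $|\phi_k(\theta_k)-\phi_k(\lambda)|$ is at most a constant multiple of $1+I_k(\theta_k,\lambda)$. It follows that, uniformly in $\lambda$ and in $|y-\theta_k|\le\eta^2$,
\[
|I_k(y,\lambda)-I_k(\theta_k,\lambda)|\le O(\eta^2)\{1+I_k(\theta_k,\lambda)\}.
\]
On $G$ we therefore have $D(\wt)=D(\theta)+O(\eta^2)$ and, along (\ref{eq:ray}),
\begin{equation}\label{eq:growth}
J_j\ge At\{D(\theta)-O(\eta^2)\}.
\end{equation}

If the design goes directly to the reserve test on $G$, then $AD(\theta)\le r^2+o(1)$ and $N\le AL+o(L)$. Hence $D(\theta)N/L\le r^2+o(1)$.

Otherwise $AD(\wt)>(r+2\eta)^2$, and for large $L$ no switch occurs on $G$. In the first design this is because (\ref{eq:growth}) exceeds 1 before $t=\gamma$. In the second it is because $d(\gamma)\ge r+2\eta-O(\eta^2)$ and $V(t)=O(\eta^4)$, while the right side of (\ref{eq:switch}) is at least $\gamma\eta$. Thus (\ref{eq:growth}) gives $D(\theta)N/L\le1+o(1)$. Since $r\ge1$, the inefficiency is at most $r^2$.\qed

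\subsection{Exact Maximum Sample Sizes for Screening}

Our lower bounds run the design on data whose means change during the trial. Such data are unlikely under every $\theta$, but the limit on the sample size applies to them too.

Let $k(i)$ be the arm chosen for the $i$th observation. Let $Q=Q_L$ be a law under which this observation comes from the family of arm $k(i)$ with mean $x_i$. Here $x_i$ is determined by $k(i)$ and the past, and lies in a fixed compact set of means of that arm. Put
\[
Z(\lambda)=L^{-1}\sum_{i\le N}I_{k(i)}(x_i,\lambda_{k(i)}).
\]
The following is a version of the standard change of measure argument.

\medskip
\noindent\textbf{Lemma 4.3.} \emph{For a design with finite cap, nonempty compact sets $F_j\subset\Theta_j$ and $\eps>0$,}
\[
Q\Big\{\min_{F_0}Z\le1-\eps\ \text{ and }\ \min_{F_1}Z\le1-\eps\Big\}\to0.
\]

\noindent\textit{Proof.} Since $N=O(L)$, the function $Z$ is Lipschitz on $F_j$ with a nonrandom constant that does not depend on $L$. After reducing $\eps$, we may therefore assume that $F_j$ is finite. Fix $\lambda\in F_j$, and let $\ell$ be the log likelihood ratio of $Q$ to $P_\lambda$ at the end of the trial. Under $Q$, $\ell-LZ(\lambda)$ is a stopped martingale with mean 0 and variance $O(L)$, so it is $o(L)$ in probability. Also, by (\ref{eq:err}),
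\[
Q\{\text{Reject }H_j,\ \ell\le(1-\eps/2)L\}\le e^{(1-\eps/2)L}e^{-L}\to0.
\]
Thus $Q\{\text{Reject }H_j,\ Z(\lambda)\le1-\eps\}\to0$. Sum over $\lambda\in F_j$ and $j=0,1$.\qed

\medskip
A three-stage design has nonrandom first-stage sample sizes. It fixes the number of observations from each arm in a later stage before that stage begins.

\medskip
\noindent\textbf{Theorem 4.2.} \emph{Consider the normal screening problem with $K\ge2$.}
\begin{itemize}
\item[(a)] \emph{$M^*(L)/L\to A=(\sqrt K+1)^2$, whereas the least cap of a design with nonrandom sample sizes is $4K$.}
\item[(b)] \emph{The least cap of an efficient design is $(1+\gamma_K)A$, and EFF attains it. Moreover, $\rho(\gamma)>1$ for $0\le\gamma<\gamma_K$.}
\item[(c)] \emph{The least cap of an efficient three-stage design is $A+4(K-1)$, and EFF3 attains it.}
\end{itemize}

\noindent\textit{Proof.} We prove the upper bounds first. In each case Lemma~4.1 gives (\ref{eq:err}).

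\smallskip
\textit{Upper bounds in} (a). Raising all arms to level 1 forces $J_1\ge1$, unless the trial stops earlier. Until it stops, $\sum f_k\le J_0\le1$. By (\ref{eq:mink}) the total reading time is at most $A$. Next, if $n_k\ge4$ for every $k$, then $J_0\ge1$ when some $m_k\ge1/2$, and $J_1\ge1$ otherwise. So $n_1=\dots=n_K=4$ gives an FSS design.

\smallskip
\textit{Upper bound in} (b). Consider the common opening of Section~\ref{sec:three} for any $v\ge\theta_*$. While $m_1\ge v$ we have $J_0\ge n_1v^2$, so the initial reading of arm 1 lasts at most $v^{-2}\le A$. If all arms are raised to level 1 from a state with $g_1\le1$, then (\ref{eq:mink}) again bounds the total time by $A$. In the remaining case $g_1>1$ and $m_1=v$ at time $t_0$. From then on $J(\lambda)\ge1$ whenever $\lambda_1\ge1$, and arm 1 contributes at least $t_0v^2$ to $J_0$.

In that case EFF stops by the time it has raised the other arms. Writing $z^2=1-t_0/A$ with $z\ge0$, we see from (\ref{eq:mink}) that its total time is at most
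\begin{equation}\label{eq:quad}
(1-z^2)A+(\sqrt{K-1}+z)^2\le(1+\gamma_K)A.
\end{equation}
The quadratic on the left is maximized, with equality in (\ref{eq:quad}), at $z=\sqrt{K-1}/(A-1)$.

Now work on the event $G$ from the proof of Theorem~4.1. If $\wt_1>(v+\eta)\vee D_1(\wt)^{1/2}$, all block means of arm 1 exceed $v$. The trial then stops by time $(1+o(1))/\wt_1^2=(1+o(1))/D(\theta)$. Otherwise $D(\theta)\le\{v^2\vee D_1(\theta)\}+o(1)$. The total time is then at most $A$, and it is at most $(1+o(1))/D_1(\theta)$ if $D_1(\theta)>0$. Hence any design with this opening and finite cap has
\begin{equation}\label{eq:Av}
\text{inefficiency}\le Av^2.
\end{equation}
In particular EFF is efficient.

\smallskip
\textit{Upper bound in} (c). If $\wt_1\le\theta_*$, then $D_1(\wt)\ge\theta_*^2$. So EFF3 reads arm 1 alone only when $\wt_1>\theta_*$, and then $n_1\le(1+\eta)A$. In the other case $\wt_1\le D_1(\wt)^{1/2}\le(1-\wt_1)^+$, so $\wt_1\le1/2$ and each $n_k\le4(1+\eta)$. The third stage forces a decision, as in (a). Since $A\ge4$, the cap is at most $A+4(K-1)$. On $G$ the inflation factor $1+\eta$ dominates the $O(\eta^2)$ errors, and the trial ends at the second stage with total time $(1+\eta)/D(\wt)$. Thus EFF3 is efficient.

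\smallskip
For the lower bounds consider an arbitrary design with finite cap. In the rest of this proof $n_k$ is the final number of observations from arm $k$ divided by $L$, $n=\sum n_k$ and $n'=n-n_1$. Let $\mathbf e_k$ be the $k$th unit vector, and take
\[
\theta=(v,\theta_*,\dots,\theta_*),\qquad\theta_*\le v<1.
\]
Apply Lemma~4.3 with $Q=P_\theta$ and $F_0=\{0\}$, and with $F_1$ consisting of the $K$ vectors obtained by changing one coordinate of $\theta$ to 1. We have $Z(0)=v^2n_1+n'/A$ and $\min_{F_1}Z\le(1-\theta_*)^2n/K=n/A\le Z(0)$. Therefore, under $P_\theta$,
\begin{equation}\label{eq:basic}
v^2n-(v^2-A^{-1})n'=v^2n_1+n'/A\ge1-o_P(1).
\end{equation}

\textit{Lower bounds in} (a). With $v=\theta_*$, (\ref{eq:basic}) gives $n\ge A-o_P(1)$, so $\liminf M^*(L)/L\ge A$. For nonrandom $n_k$, Lemma~4.3 with $Q=P_{\mathbf e_k/2}$, $F_0=\{0\}$ and $F_1=\{\mathbf e_k\}$ gives $n_k\ge4-o(1)$ for each $k$.

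\smallskip
\textit{Lower bound in} (b). Let the cap be at most $(1+\gamma)A$ with $\gamma<\gamma_K$. Put
\[
x=\frac1A,\qquad z=\frac{\sqrt{K-1}}{A-1},\qquad\tau=(\sqrt{K-1}+z)^2=\frac{z^2}{x^2}=\frac{K-1}{(1-x)^2}.
\]
By the case of equality in (\ref{eq:quad}), we can choose $v\in(\theta_*,K^{-1/2})$ and $\eps\in(0,1/2)$ such that
\[
t_0+(1-2\eps)\tau>(1+\gamma)A,\qquad\text{where }t_0=(1-z^2)/v^2.
\]
Let $\zeta=\eps z^2$. Let $\mathcal E$ be the event that arm 1 receives its $\lceil t_0L\rceil$th observation at a moment when the other arms together have received at most $\zeta L$. Under $Q$ the means are given by $\theta$ until this happens, and all equal $x$ afterwards. Then $Q(\mathcal E)=P_\theta(\mathcal E)$.

On $\mathcal E$, let $sL$ be the number of later observations, of which $s_1L$ come from arm 1. The cap implies $s\le(1-2\eps)\tau$ for large $L$. Hence
\[
Z(0)\le1-z^2+\zeta+sx^2+o(1)\le1-\zeta+o(1).
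\]
Let $F_1$ consist of the vectors obtained from $(v,x,\dots,x)$ by changing one of the last $K-1$ coordinates to 1. One of these arms has at most $(s-s_1)L/(K-1)$ later observations. Also $(v-x)^2\le v^2(1-x)^2\le1/\tau$. Thus
\[
\min_{F_1}Z\le\zeta+s_1(v-x)^2+(s-s_1)/\tau\le\zeta+s/\tau\le1-\zeta.
\]
Lemma~4.3 now shows that $P_\theta(\mathcal E)\to0$.

Outside $\mathcal E$, the inequality $n'\le\zeta$ implies $n_1\le t_0$, and so $v^2n_1+n'/A\le1-z^2+\zeta<1$. By (\ref{eq:basic}), $P_\theta\{n'>\zeta\}\to1$. Since $D(\theta)\ge v^2$, a second use of (\ref{eq:basic}) shows that the inefficiency is at least $1+(v^2-A^{-1})\zeta$. This number exceeds 1 and does not depend on the design.

\smallskip
\textit{Lower bound in} (c). Consider an efficient three-stage design. Its first stage has $o(L)$ observations, because $D$ is unbounded. Fix $v\in(\theta_*,1)$. Efficiency gives $v^2E_\theta(n)\le1+o(1)$, so (\ref{eq:basic}) implies that $n'\to0$ in $P_\theta$-probability.

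Let $n_k^{(2)}L$ be the number of observations from arm $k$ in the first two stages. As in Lorden's (\citeyear{Lorden83}) argument for the necessity of three stages, we first show that little sampling is left for the last stage. Let $Q$ use the means $\theta$ in the first two stages and 0 in the third. All sample sizes have the same joint law under $Q$ as under $P_\theta$. Both $Z(0)$ and $Z(\mathbf e_2)$ are at most $v^2n_1^{(2)}+n'$. By Lemma~4.3,
\begin{equation}\label{eq:stage2}
n_1^{(2)}\ge v^{-2}-o_P(1),\qquad n_k^{(2)}=o_P(1)\quad(k\ge2).
\end{equation}

For $k\ge2$, let $Q_k$ use the means $\theta$, $0$ and $\mathbf e_k/2$ in the first, second and third stages. Then (\ref{eq:stage2}) still holds under $Q_k$, because the $n_i^{(2)}$ are chosen before the second stage. Both $Z(0)$ and $Z(\mathbf e_k)$ are at most $n_k/4+o_P(1)$, so Lemma~4.3 gives $n_k\ge4-o_P(1)$ under $Q_k$. The joint law of the sample sizes under $Q_k$ does not depend on $k$. Under this common law, $n\ge v^{-2}+4(K-1)-o_P(1)$. Let $v\downarrow\theta_*$.\qed

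\subsection{Sharpness of the Trade-off}

The next lemma describes a course of the data on which the first arm looks promising, but then yields neither a rejection nor enough variation to pay for the time spent on it. A design with a small cap must avoid that course, and so it must abandon the first arm even when the effect is real.

\medskip
\noindent\textbf{Lemma 4.4.} \emph{Consider the screening problem (\ref{eq:screen}) with $I(u_0,u_1)\le1$, and put $K'=K-1$. Let $\beta>0$ and $\theta_1>u_0$. Let $x:[0,\infty)\to[u_0,\theta_1]$ be piecewise continuous and equal to $\theta_1$ on $[0,\beta]$. Suppose that}
\begin{equation}\label{eq:trap}
K'\int_0^\infty I(x(s),u_0)\,ds<1,\qquad K'\min_{u_0\le\mu\le\theta_1}\int_0^tI(x(s),\mu)\,ds\le(t-\beta)^+\quad(t\ge0).
\end{equation}
\emph{Then every design with cap less than $(1+\beta)K'$ has inefficiency at least $K'I(\theta_1,u_0)$.}

\medskip
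\noindent\textit{Proof.} Let $\theta=(\theta_1,u_0,\dots,u_0)$. Under $Q$, give the $i$th observation from arm 1 the mean $x(i/(K'L))$, and give the other arms the mean $u_0$. Write $tK'L$ for the final number of observations from arm 1, and $sK'L$ for the total from the other arms. For every sufficiently small $\eps>0$, the cap implies that
\begin{equation}\label{eq:budget}
t+s\le1+\beta-2\eps\qquad\text{for large }L.
\end{equation}
Take $F_0=\{(u_0,\dots,u_0)\}$. Let $F_1$ consist of the vectors with first coordinate in $[u_0,\theta_1]$, one other coordinate equal to $u_1$, and the rest equal to $u_0$. The sums defining $Z$ approximate the integrals in (\ref{eq:trap}) uniformly, and one of the arms $2,\dots,K$ has at most $sL$ observations. Hence $\min_{F_0}Z$ stays below a constant less than 1, and $\min_{F_1}Z\le(t-\beta)^++s+o(1)$.

By Lemma~4.3, $(t-\beta)^++s\ge1-\eps$ with $Q$-probability tending to 1. Together with (\ref{eq:budget}), this forces $t\le\beta$ and $s\ge1-\eps$. The laws $Q$ and $P_\theta$ coincide on $\{t\le\beta\}$, so $P_\theta\{s\ge1-\eps\}\to1$. Thus $\liminf E_\theta(N)/L\ge K'$, while $D(\theta)\ge I(\theta_1,u_0)$.\qed

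\medskip
Let $\Lambda_j=\inf_{\lambda\in\Theta_j}\sum_kN_kI_k(\bar X_k,\lambda_k)$ be the usual GLR statistic, where $N_k$ and $\bar X_k$ are the sample size and sample mean of arm $k$. Call a design \emph{GLR-terminated} if there are constants $\eps_L\to0$ such that $\Lambda_0\vee\Lambda_1\ge(1-\eps_L)L$ whenever the trial ends. Its allocation rule is unrestricted.

\medskip
\noindent\textbf{Theorem 4.3.} \emph{In the normal screening problem, let $\gamma\ge0$, define $\gamma'$ by $(1+\gamma')(K-1)=(1+\gamma)A$, and suppose that $\gamma'<1$.}
\begin{itemize}
\item[(a)] \emph{$\rho(\gamma)\ge R(\gamma')$.}
\item[(b)] \emph{Every GLR-terminated design with cap at most $(1+\gamma)A$ has inefficiency at least $1/\gamma'$.}
\end{itemize}
\emph{For Bernoulli arms the following holds.}
\begin{itemize}
\item[(c)] \emph{For $0<\gamma\le1$ and $0<c<1/\gamma$, there is a screening problem with $\rho(\gamma)\ge c$.}
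\end{itemize}
\emph{Consequently (\ref{eq:main1}) and (\ref{eq:main2}) hold for all $0<\gamma\le1$.}

\medskip
\noindent\textit{Proof.} (a) Take $\gamma'<\beta<1$ and $1<v<R(\beta)^{1/2}$. Then $t_1=\beta e^{v-1}$ is less than $(1+\beta)/2$. Let $x=\xi/\sqrt{K'}$, where
\[
\xi(t)=\begin{cases}v,&0\le t\le\beta,\\ \log(t_1/t),&\beta<t\le t_1,\\0,&t>t_1.\end{cases}
\]
The running mean $m(t)$ of $\xi$ equals $v$, $1+\log(t_1/t)$ and $t_1/t$ on these three intervals. Therefore $V(t)=\int_0^t\{\xi(s)-m(t)\}^2ds$ has derivative $0$, $1$ and $(t_1/t)^2$ on them. It follows that $V(t)\le(t-\beta)^+$ and
\[
\int_0^\infty\xi(s)^2ds=V(t_1)+t_1m(t_1)^2=2t_1-\beta<1.
\]
These are the conditions (\ref{eq:trap}), so Lemma~4.4 gives $\rho(\gamma)\ge v^2$. Let $v\uparrow R(\beta)^{1/2}$ and then $\beta\downarrow\gamma'$.

(b) Take $\beta>\gamma'$ and $\theta_1>0$ with $K'\beta\theta_1^2<1$. Let $x=\theta_1$ on $[0,\beta]$ and $x=0$ afterwards, and define $Q,t,s$ as in the proof of Lemma~4.4. Under $Q$, the centered observations of each arm are independent normal variables. Let $S_i$ denote their partial sums for one arm. A union bound gives $\max_{i\le M}S_i^2/i=O_P(\log L)$. Hence, at the end of the trial,
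\[
\Lambda_0/L\le K'\beta\theta_1^2+o_P(1),\qquad\Lambda_1/L\le s+o_P(1).
\]
For a GLR-terminated design this implies that $s\ge1-\eps$ with $Q$-probability tending to 1, and then $t\le\beta$ by (\ref{eq:budget}). As before, the inefficiency is at least $K'\theta_1^2$. Let $K'\theta_1^2\uparrow1/\beta$ and $\beta\downarrow\gamma'$.

(c) Choose $\beta\in(\gamma,1/c)$, and then $K$ so large that $(1+\beta)(K-1)>(1+\gamma)(K+1)$. Take $u_1=1-e^{-1}$, so that $I(u_0,u_1)\le I(0,u_1)=1$ for $0<u_0<u_1$. Fix $q\in(0,u_1)$ with $I(q,u_1)>K/(K+1)$, and let $u_0<q$ be so small that $I(q,u_0)>1$.

Consider the FSS test that takes $\lceil(K+1)L/K\rceil$ observations per arm and rejects $H_0$ if and only if some sample mean is at least $q$. By Chernoff's bound it satisfies (\ref{eq:err}) for large $L$. Hence $A\le K+1$, and $A>0$ by Lemma~4.3.

Define $\theta_1>u_0$ by $K'I(\theta_1,u_0)=c$, which is possible for small $u_0$. As $u_0\to0$ we have $\theta_1\to0$. So for small $u_0$,
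\[
K'I(u_0,\theta_1)\le-K'\log(1-\theta_1)\le1.
\]
Let $x=\theta_1$ on $[0,\beta]$ and $x=u_0$ afterwards. The first condition in (\ref{eq:trap}) holds because $\beta c<1$, and the second holds with $\mu=\theta_1$. Lemma~4.4 gives $\rho(\gamma)\ge c$.

Part (c) and Theorem~4.1 prove (\ref{eq:main1}). Since $\gamma'\to\gamma$ as $K\to\infty$, part (a) and Theorem~4.1 prove (\ref{eq:main2}) for $\gamma<1$. For $\gamma=1$, (\ref{eq:basic}) gives the required bound $\rho(1)\ge1$.\qed

\medskip
Finally, suppose that no extension is allowed, as in the three-stage tests of \citet{BL08b}. The loss then grows without bound with the number of arms, though slowly.

\medskip
\noindent\textbf{Theorem 4.4.} \emph{In the normal screening problem, MIN has cap $A$. For $K\ge10$ and $a=\sqrt K$,}
\[
1+\log\frac{a+1}4\le\rho(0)^{1/2}\le\Big(1+\frac1a\Big)\Big(\frac52+\log a\Big).
\]
\emph{Thus $\rho(0)\sim\frac14(\log K)^2$ as $K\to\infty$. For $K\ge10$, every GLR-terminated design with cap $A$ has inefficiency at least $(\sqrt K-1)/2$.}

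\medskip
\noindent\textit{Proof.} For $\gamma=0$ we have $\gamma'=2/(a-1)$, and both lower bounds follow from Theorem~4.3. The upper bound follows from (\ref{eq:Av}) and Lemma~4.1, once we show that MIN always stops within total reading time $A$. By the proof of Theorem~4.2(b), we need only consider the case in which $g_1>1$ and $m_1=v$ at time $t_0$. There $0<t_0\le v^{-2}<a^2$, and hence
\begin{equation}\label{eq:B}
t_0\le a^2B\le at_0.
\end{equation}
For $0\le f\le1$ put $U_1=(a\sqrt{1-B}+\sqrt f)^2$ and $U_2=(a\sqrt B+\sqrt{1-f})^2$. Expanding the squares gives
\begin{equation}\label{eq:U}
U_1+U_2=A-a\big(\sqrt{1-B}-\sqrt f\big)^2-a\big(\sqrt{1-f}-\sqrt B\big)^2.
\end{equation}
By (\ref{eq:mink}), raising arms $2,\dots,K$ to level $1-B$ takes time at most $U_1$. This remains true if the trial stops during that step, with $f$ evaluated when it stops. In that event the total time is at most $t_0+U_1\le U_2+U_1\le A$. Suppose now that the step is completed.

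In case (i) we have $B\le1/4$, so $t_0=aB$. Raising the arms afresh to level $B$ forces $J_1\ge1$. Until the trial stops, the new values of $f_k$ have sum at most $1-f$, so this takes time at most $U_2$. Since $\sqrt{1-f}\ge2\sqrt B$, (\ref{eq:U}) gives $t_0+U_1+U_2\le A$.

In case (ii) we claim that the reading of arm 1 ends by $n_1=a^2B$. If not, then $V_1\le n_1/a^2$ for $t_0\le n_1\le a^2B$. Apply Lemma~4.2 to $x(t)=y_1(a^2t)$ on the interval $[t_0/a^2,B]$, with $\beta=0$, the norm $a|\cdot|$, and $(-\infty,0]$ in place of $\Theta_j$. The initial distance is $av=5/2+\log a$. By (\ref{eq:B}), at $n_1=a^2B$ we obtain
\[
V_1+f_1\ge B(2av-2\log a-1)=4B>1-f.
\]
Then $J_0>1$ and the trial has already stopped, which proves the claim.

If the trial stops during this reading, the total time is at most $a^2B+U_1\le U_2+U_1\le A$. Otherwise we arrive at $n_1\le a^2V_1$. Here $V_1<B$, since $V_1\ge B$ would give $J_1\ge1$. After the last step, every $\lambda$ with $\lambda_k\ge1$ for some $k\ge2$ has $J(\lambda)\ge V_1+(1-B)+(B-V_1)=1$, so the trial stops. By (\ref{eq:mink}), that step takes time at most
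\[
\big(a\sqrt{B-V_1}+\sqrt{1-f}\big)^2\le U_2-a^2V_1\le U_2-n_1.
\]
The total is again at most $U_1+U_2\le A$.\qed

\section{\large DISCUSSION}\label{sec:disc}

With fixed allocation, every observation taken in the hope of stopping early also counts toward the final FSS test. This is why the tests of \citet{BL08b} can minimize both sample sizes. With adaptive allocation, observations concentrated on a promising arm may be of little use if that arm later disappoints, and the protocol must leave room for a second attempt. Theorems~4.1 and 4.3 give the exact worst-case cost of leaving less room. Theorem~4.2(c) shows that a restriction to three stages, which is free to first order under fixed allocation, also acquires a cost.

\citet{BL08b} define their hypotheses by a smooth function $u(\theta)$, whereas (\ref{eq:screen}) uses the maximum. This does not affect (\ref{eq:main2}). Take $u(\theta)=\kappa^{-1}\log\sum_ke^{\kappa\theta_k}$, and test $u\le\zeta$ against $u\ge1$, where $\zeta=\kappa^{-1}\log K<1/2$. These hypotheses contain those of the normal screening problem, so the bound on $E_\theta(N)$ in the proof of Lemma~4.4 still holds. They are contained in $\{\max\theta_k\le\zeta\}$ and $\{\max\theta_k\ge1-\zeta\}$, so $A\le(\sqrt K+1)^2/(1-2\zeta)^2$ and $D(\theta)\ge\{(\theta_1-\zeta)^+\}^2$. Letting $\kappa\to\infty$ recovers the bound of Theorem~4.3(a).

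Our results are first-order limits with $K$ and $\theta$ fixed, and any limit in $K$ is taken afterwards. By monotonicity they also apply to unequal error probabilities with $\log\alpha\sim\log\widetilde\alpha$. The block sizes and thresholds were chosen for ease of proof, and would need calibration at conventional significance levels. The designs of Section~\ref{sec:design} take a test with least maximum sample size as given, while those of Section~\ref{sec:app} are fully explicit. For fixed $K$ we have not determined the exact value of $\rho(\gamma)$ when $\gamma<\gamma_K$, or the least cap of an efficient design with a given number of stages greater than three.

\renewcommand{\refname}{\large REFERENCES}
\end{document}
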